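\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CS}{\mathcal{C}_S}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\Jbar}{\bar{\mathcal{J}}}
\newcommand{\Jtil}{\tilde{\mathcal{J}}}
\newcommand{\Jhat}{\hat{\mathcal{J}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Convergence Proof for Approximations of\\
Chance-Constrained Linear Programs in Probability Measure Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a randomized decision under a chance constraint is a linear program over probability measures. Shen and Ito showed that its optimal value is recovered almost surely when both the decisions and the uncertainty are sampled. We give a short proof of their theorem that uses only a finite cover of the decision set and the strong law of large numbers. It needs fewer hypotheses and gives the joint limit in the two sample sizes. Changing one step proves their Gaussian mixture theorem as well, once the mixtures are normalized. An example shows that this normalization is necessary, and that feasibility can be asserted only in the limit.
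\end{abstract}

\section{Introduction}

Let $\X\subset\mathbb{R}^n$ be nonempty and compact, and let $M(\X)$ be the set of Borel probability measures on $\X$. We write $\ip{f}{\mu}:=\int_\X f\,\mathsf{d}\mu$.

\begin{assumption}\label{as:X}
The interior of $\X$ is dense in $\X$.
\end{assumption}

Let $\delta$ be a random vector with law $\PP$ and support $\Delta\subseteq\mathbb{R}^s$. Take a cost $J:\X\to\mathbb{R}$ and a constraint function $h:\X\times\Delta\to\mathbb{R}^m$, and put
\[
\bar h(x,\delta):=\max_i h_i(x,\delta),\qquad F(x):=\PP\{\bar h(x,\delta)\le 0\}.
\]
For a fixed risk level $\alpha\in(0,1)$, the problem studied by Shen and Ito \cite{ShenIto} is
\begin{equation}\tag{$P_\alpha$}
\min_{\mu\in M(\X)}\ \ip{J}{\mu}\qquad\text{s.t.}\quad \ip{F}{\mu}\ge 1-\alpha .
\end{equation}

\begin{assumption}\label{as:Jh}
The functions $J$ and $\bar h$ have the following properties.
\begin{itemize}
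\item[a.] $J$ is continuous.
\item[b.] $\bar h$ is Borel in $\delta$, and there is $\Lambda>0$ with $|\bar h(x,\delta)-\bar h(y,\delta)|\le\Lambda\|x-y\|_\infty$ for all $x,y\in\X$ and $\delta\in\Delta$.
\item[c.] $\PP\{\bar h(x,\delta)=0\}=0$ for every $x\in\X$.
\end{itemize}
\end{assumption}

These conditions make $F$ continuous (Lemma~\ref{lem:cover}), so $P_\alpha$ is well defined.

\begin{assumption}\label{as:slater}
There is $\nu\in M(\X)$ with $\sigma:=\ip{F}{\nu}-(1-\alpha)>0$.
\end{assumption}

All three assumptions follow from those of \cite{ShenIto}. There $\X=\{g\le0\}$ with $g$ of class $C^1$, and the Cottle constraint qualification supplies, at each $x\in\X$, a direction $d$ with $\nabla g_i(x)^\top d<0$ for all active $i$.\footnote{This is the usual form of the qualification. The formula in \cite{ShenIto} also includes the inactive components. Read literally, it always fails at a minimizer of $\max_i g_i$.} Then $g(x+\xi d)<0$ for small $\xi>0$, which gives Assumption~\ref{as:X}. Assumption~\ref{as:Jh} follows from items a, c, e and f of their Assumption~2. Assumption~\ref{as:slater} is part of their Assumption~4.

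For any real level $\beta$, the feasible set and the optimal value of $P_\beta$ are
\[
M_\beta:=\{\mu\in M(\X):\ip{F}{\mu}\ge1-\beta\},\qquad
\Jbar_\beta:=\inf_{\mu\in M_\beta}\ip{J}{\mu},
\]
and $A_\beta\subseteq M_\beta$ is the set of optimal measures. An infeasible problem has value $+\infty$.

\subsection{Motivation}

Randomizing a control can lower its expected cost without raising its probability of failure \cite{Ono}, and $P_\alpha$ asks for the best randomization. To compute one, $M(\X)$ is replaced by a finite-dimensional family and $\PP$ by data. A convergence theorem must control both replacements at once. Although the variable is a measure, it enters the problem through only two integrals, so one expects a proof that needs no topology on $M(\X)$.

\subsection{Related Works}

The theorems below are due to Shen and Ito \cite{ShenIto}. Their proof of the main result, Theorem~2, passes through an intermediate linear program with sampled decisions and the exact function $F$. They first let the number of scenarios grow, using cluster points and a diagonal sequence (their Theorems~4 and~5). They then let the number of decisions grow (their Theorem~6). For this they take a weakly convergent sequence of strictly feasible measures, draw an auxiliary sample from each, and match it to the decision sample. The continuity of $F$ and the convergence of solution sets are quoted from the literature, and the step that combines the two limits is omitted. Their Gaussian mixture theorem uses all of this together with an $L^2$ approximation theorem for densities. We know of no other proof of these two theorems.

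A second line of work concerns the structure of optimal measures. Ono et al.\ \cite{Ono} show that mixing two decisions suffices for one chance constraint. Shen et al.\ \cite{Flip} obtain such a reduction for Markov decision processes, and the preprint \cite{CCPMO} combines it with a smoothed sample approximation, which is a different approximate problem. We use neither this reduction nor duality.

Our tools are classical. The proof of Lemma~\ref{lem:cover} is a form of the bracketing argument for uniform laws of large numbers \cite[Section~2.4]{VW}. Luedtke and Ahmed \cite{LA} use finite covers and shifted risk levels for chance constraints in finite dimensions; see also \cite{PAS} for consistency in that setting. Restoring feasibility by mixing with a strictly feasible point is the argument behind Robinson's error bound \cite{Robinson}. We prove each of these steps in the form we need.

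\subsection{Overview of Proposed Method and Contributions}

We cover $\X$ by finitely many sets on each of which $J$, $F$ and the empirical version of $F$ are nearly constant. The cover does not depend on the samples. Once every set contains a sampled decision, any measure can be rounded onto the sample by moving mass within the sets. This traps the sampled optimal value between $\Jbar_{\alpha+\eps}$ and $\Jbar_{\alpha-\eps}+\eps$. One convex combination shows that both bounds are close to $\Jbar_\alpha$.

The contribution is this proof. It dispenses with the intermediate program, the auxiliary samples, the subsequences and the density approximation theorem. Weak convergence appears only in stating what a limit of solutions is.

Section~\ref{sec:main} states the results, numbered as in \cite{ShenIto}, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ex} settles two points of interpretation by example, and Section~\ref{sec:concl} concludes.

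\section{Main Results}\label{sec:main}

\subsection{Chance Constrained Optimization in Finite Space}

For completeness we begin with the comparison between randomized and deterministic decisions, which the later proofs do not use. Let $\bar J_\beta$ be the minimum of $J$ on $\X_\beta:=\{x\in\X:F(x)\ge1-\beta\}$, and let $X_\beta$ be the set of minimizers.

\begin{theorem}\label{th:1}
Let Assumption~\ref{as:Jh} hold and let $\X_0\ne\emptyset$. Then $\Jbar_\beta\le\bar J_\beta$ for all $\beta\in[0,1]$. Moreover, $\Jbar_0=\bar J_0$ and $A_0=\{\mu\in M(\X):\mu(X_0)=1\}$.
\end{theorem}

\subsection{Sample-based Approximation}

Let $x^{(1)},x^{(2)},\dots$ be independent and uniform on the interior of $\X$, and let $\delta^{(1)},\delta^{(2)},\dots$ be independent with law $\PP$. Denote the first $S$ decisions by $\CS$ and the first $N$ scenarios by $\DN$. Put
\[
\PP_N(E):=\tfrac1N\,\#\{j\le N:\delta^{(j)}\in E\},\qquad
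F_N(x):=\PP_N\{\bar h(x,\delta)\le0\}.
\]
The strong law of large numbers says that $\PP_N(E)\to\PP(E)$ with probability~1 for each fixed Borel set $E$. Identifying a vector of weights on $\CS$ with a measure, the sampled linear program of \cite{ShenIto} is
\begin{equation}\tag{$\tilde P_\alpha(\CS,\DN)$}
\min_{\mu\in M(\X),\ \mu(\CS)=1}\ \ip{J}{\mu}\qquad\text{s.t.}\quad\ip{F_N}{\mu}\ge1-\alpha .
\end{equation}
Let $\Jtil_\alpha(\CS,\DN)$ be its value and $\tilde A_\alpha(\CS,\DN)$ its set of optimal measures. As usual, $\mu_q\to\mu$ \emph{weakly} means that $\ip{f}{\mu_q}\to\ip{f}{\mu}$ for every continuous $f$.

\begin{theorem}\label{th:2}
Under Assumptions~\ref{as:X}--\ref{as:slater}, the following hold with probability~1.
\begin{itemize}
\item[(i)] The set $\tilde A_\alpha(\CS,\DN)$ is nonempty for all large $S$ and $N$, and
\[
\lim_{S,N\to\infty}\Jtil_\alpha(\CS,\DN)=\Jbar_\alpha .
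\]
\item[(ii)] For each $\eps>0$ there is $N_0$ such that $\tilde A_\alpha(\CS,\DN)\subseteq M_{\alpha+\eps}$ for all $N\ge N_0$ and all $S$.
\item[(iii)] If $N_q\to\infty$ and $\mu_q\in\tilde A_\alpha(\mathcal{C}_{S_q},\mathcal{D}_{N_q})$ converges weakly to $\mu$, then $\mu\in M_\alpha$. If also $S_q\to\infty$, then $\mu\in A_\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) requires no relation between $S$ and $N$. It contains the assertion of \cite{ShenIto}, which concerns the lower limit. Parts (ii) and (iii) make precise their assertion that $\tilde A_\alpha(\CS,\DN)\subset M_\alpha$ as $S,N\to\infty$. That assertion must be read as a statement about limits, since exact inclusion for all large $S$ and $N$ is false (Section~\ref{sec:ex1}).
\end{remark}

\subsection{Gaussian Mixture Model-based Approximation}

Let $\phi(\cdot,c,\Sigma)$ be the Gaussian density with mean $c$ and positive definite covariance $\Sigma$. Let $\Theta_L$ be the set of parameters $\theta=(\omega_i,c_i,\Sigma_i)_{i=1}^L$ with $\omega_i\ge0$ and $\sum_i\omega_i=1$. Define
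\begin{equation}\label{eq:gmm}
p_\theta:=\sum_{i=1}^L\omega_i\,\phi(\cdot,c_i,\Sigma_i),\qquad
\mu_\theta(B):=\frac{\int_Bp_\theta\,\mathsf{d}x}{\int_\X p_\theta\,\mathsf{d}x}\quad\text{for Borel }B\subseteq\X .
\end{equation}
In \cite{ShenIto}, $\mu_\theta$ is treated as an element of $M(\X)$, but the denominator is not written. Without it the mass of $\mu_\theta$ is less than one and the theorem fails (Section~\ref{sec:ex2}). The approximate problem is
\begin{equation}\tag{$\hat P_\alpha(L,\DN)$}
\Jhat_\alpha(L,\DN):=\inf\{\ip{J}{\mu_\theta}:\theta\in\Theta_L,\ \ip{F_N}{\mu_\theta}\ge1-\alpha\}.
\end{equation}
The infimum need not be attained, so we allow nearly optimal parameters as well as optimal ones.

\begin{theorem}\label{th:3}
Under Assumptions~\ref{as:X}--\ref{as:slater}, the following hold with probability~1.
\begin{itemize}
\item[(i)] $\lim_{L,N\to\infty}\Jhat_\alpha(L,\DN)=\Jbar_\alpha$.
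\item[(ii)] For each $\eps>0$ there is $N_0$ such that $\mu_\theta\in M_{\alpha+\eps}$ for all $N\ge N_0$, all $L$, and all $\theta$ feasible for $\hat P_\alpha(L,\DN)$.
\item[(iii)] If $N_q\to\infty$, $\theta_q$ is feasible for $\hat P_\alpha(L_q,\mathcal{D}_{N_q})$, and $\mu_{\theta_q}\to\mu$ weakly, then $\mu\in M_\alpha$. If also $L_q\to\infty$ and $\ip{J}{\mu_{\theta_q}}-\Jhat_\alpha(L_q,\mathcal{D}_{N_q})\to0$, then $\mu\in A_\alpha$.
\end{itemize}
\end{theorem}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:1}}

\begin{proof}
The point mass at any $x\in\X_\beta$ lies in $M_\beta$ and has cost $J(x)$, so $\Jbar_\beta\le\bar J_\beta$. Since $F\le1$, we have $\mu\in M_0$ if and only if $\mu(\X_0)=1$. For such $\mu$ we have $\ip{J}{\mu}\ge\bar J_0$, with equality if and only if $\mu(X_0)=1$. Finally $X_0\neq\emptyset$, because $\X_0$ is compact by the continuity of $F$ proved in Lemma~\ref{lem:cover} below.
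\end{proof}

\subsection{Proof of Theorem~\ref{th:2}}

\begin{lemma}\label{lem:cover}
Let Assumption~\ref{as:Jh} hold. Then $F$ is continuous, and for each $\eps>0$ there is a nonrandom cover of $\X$ by nonempty relatively open sets $B_1,\dots,B_K$ with the following property. With probability~1 there is $N_0$ such that
\begin{equation}\label{eq:cover}
|J(y)-J(x)|\le\eps,\qquad|F_N(y)-F(x)|\le\eps
\end{equation}
whenever $N\ge N_0$ and $x,y$ lie in the same $B_k$.
\end{lemma}

\begin{proof}
Fix $z\in\X$. By Assumption~\ref{as:Jh}c there is $r>0$ such that $E:=\{\delta:|\bar h(z,\delta)|\le r\}$ has $\PP(E)<\eps/2$. Consider the relatively open neighborhood
\[
B(z):=\{x\in\X:\ \Lambda\|x-z\|_\infty<r,\ |J(x)-J(z)|<\eps/2\}.
\]
If $x\in B(z)$ and $\delta\notin E$, then $\bar h(x,\delta)$ and $\bar h(z,\delta)$ have the same sign by Assumption~\ref{as:Jh}b. Hence, for $x,y\in B(z)$,
\[
|F(x)-F(z)|\le\PP(E),\qquad|F_N(y)-F_N(z)|\le\PP_N(E).
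\]
As $\eps$ is arbitrary, the first inequality shows that $F$ is continuous at $z$. Together they give
\[
|F_N(y)-F(x)|\le\PP_N(E)+|F_N(z)-F(z)|+\PP(E).
\]
The right side does not depend on $x$ or $y$, and by the strong law it tends to $2\PP(E)<\eps$ with probability~1. By compactness, finitely many of the sets $B(z)$ cover $\X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Put $R:=\max J-\min J$. Fix $\eps\in(0,\sigma]$ and take the cover of Lemma~\ref{lem:cover}. By Assumption~\ref{as:X}, each $B_k$ contains an open ball of $\mathbb{R}^n$. So with probability~1 there is $S_0$ such that $\mathcal{C}_{S_0}$ meets every $B_k$. Let $S\ge S_0$ and $N\ge N_0$. We claim that
\begin{equation}\label{eq:chain}
\Jbar_\alpha-\frac{R\eps}{\sigma}
\ \overset{\mathrm{C}}{\le}\ \Jbar_{\alpha+\eps}
\ \overset{\mathrm{A}}{\le}\ \Jtil_\alpha(\CS,\DN)
\ \overset{\mathrm{B}}{\le}\ \Jbar_{\alpha-\eps}+\eps
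\ \overset{\mathrm{C}}{\le}\ \Jbar_\alpha+\frac{R\eps}{\sigma}+\eps .
\end{equation}

\emph{A. Feasibility.} Taking $y=x$ in \eqref{eq:cover} gives $F\ge F_N-\eps$ on $\X$. So every $\mu\in M(\X)$ with $\ip{F_N}{\mu}\ge1-\alpha$ lies in $M_{\alpha+\eps}$.

\emph{B. Rounding.} Let $\gamma_k$ be the point mass at a point of $\CS\cap B_k$. By \eqref{eq:cover},
\begin{equation}\label{eq:round}
\ip{J}{\gamma_k}\le J(x)+\eps,\qquad\ip{F_N}{\gamma_k}\ge F(x)-\eps\qquad(x\in B_k).
\end{equation}
The sets $V_k:=B_k\setminus\bigcup_{l<k}B_l$ partition $\X$. Given $\mu\in M_{\alpha-\eps}$, put $\mu':=\sum_k\mu(V_k)\gamma_k$. Integrating \eqref{eq:round} over $V_k$ with respect to $\mu$ and summing over $k$ gives
\[
\ip{J}{\mu'}\le\ip{J}{\mu}+\eps,\qquad\ip{F_N}{\mu'}\ge\ip{F}{\mu}-\eps\ge1-\alpha .
\]
Thus $\mu'$ is feasible for the approximate problem and costs at most $\eps$ more than $\mu$.

\emph{C. Mixing.} Let $\beta\ge\alpha$, $\mu\in M_\beta$ and $t:=\eps/\sigma\in(0,1]$. Since $\ip{F}{\nu}\ge1-\beta+\sigma$, the measure $(1-t)\mu+t\nu$ lies in $M_{\beta-\eps}$. It costs at most $tR$ more than $\mu$. Hence $\Jbar_{\beta-\eps}\le\Jbar_\beta+R\eps/\sigma$. We use this with $\beta=\alpha+\eps$ and with $\beta=\alpha$.

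\medskip
This proves \eqref{eq:chain}. Now intersect the events of probability~1 obtained for $\eps=\sigma,\sigma/2,\sigma/3,\dots$. The value $\Jbar_\alpha$ is finite because $\nu\in M_\alpha$. So \eqref{eq:chain} gives the limit in (i), and it shows that the sampled problem is eventually feasible. Its feasible set is a compact polytope, so it then has an optimal solution. Part (ii) follows from step A, which does not involve $S$.

For (iii), the continuity of $F$ and (ii) give $\ip{F}{\mu}=\lim_q\ip{F}{\mu_q}\ge1-\alpha$. If $S_q\to\infty$, then (i) also gives $\ip{J}{\mu}=\lim_q\ip{J}{\mu_q}=\Jbar_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:3}}

\begin{proof}
Only the choice of the $\gamma_k$ changes. Fix $\eps\in(0,\sigma]$ and apply Lemma~\ref{lem:cover} with $\eps/2$. Let $c_k$ be the center of an open ball of $\mathbb{R}^n$ contained in $B_k$. Let $\gamma_k$ be the Gaussian law with mean $c_k$ and covariance $\tau^2I$, conditioned on $\X$. Choose $\tau>0$ so small that
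\[
(1+R)\,\gamma_k(\X\setminus B_k)\le\eps/2\qquad(k=1,\dots,K).
\]
Let $N\ge N_0$ and $x\in B_k$. The differences $|J(y)-J(x)|$ and $|F_N(y)-F(x)|$ are at most $\eps/2$ for $y\in B_k$, and at most $1+R$ for all $y\in\X$. Integrating in $y$ with respect to $\gamma_k$ gives \eqref{eq:round}.

If $L\ge K$, every convex combination $\sum_kw_k\gamma_k$ equals $\mu_\theta$ for some $\theta\in\Theta_L$. Indeed, take $\omega_k$ proportional to $w_k/\int_\X\phi(x,c_k,\tau^2I)\,\mathsf{d}x$ for $k\le K$, and $\omega_k=0$ for $k>K$. Steps A--C therefore give \eqref{eq:chain} with $\Jhat_\alpha(L,\DN)$ as the middle term, for all $L\ge K$ and $N\ge N_0$. Parts (i)--(iii) follow as in the preceding proof.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples use the same problem in one dimension. Let $\X=\{x:x(x-1)\le0\}=[0,1]$, let $\delta$ have density $6\delta(1-\delta)$ on $[0,1]$, and let $h(x,\delta)=\delta-x$. Then $F(x)=3x^2-2x^3$. Take $J=1+F$ and $\alpha=1/2$.

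A measure is feasible exactly when its cost is at least $3/2$, and $\Jbar_\alpha=3/2$. The point mass at $1/2$ is optimal, and the point masses at $x>1/2$ are strictly feasible. The assumptions of \cite{ShenIto} hold, with the constraint qualification in its usual form.

\subsection{Infeasibility at Finite Sample Sizes}\label{sec:ex1}

The sequence $N(2F_N(1/2)-1)$ is a simple symmetric random walk. So with probability~1 we have $F_N(1/2)>1/2$ for infinitely many $N$. Also with probability~1, no $\delta^{(j)}$ equals $1/2$ and the $x^{(i)}$ are dense in $\X$.

For each such $N$, it follows that $F_N>1/2$ on some interval $(a,1/2)$, and that $\CS$ meets this interval for all large $S$. The point mass at a sampled decision in the interval is feasible for $\tilde P_\alpha(\CS,\DN)$ and costs less than $3/2$. Every optimal measure of that problem then costs less than $3/2$ and so lies outside $M_\alpha$. Thus, with probability~1, there are arbitrarily large $S$ and $N$ for which $\tilde A_\alpha(\CS,\DN)$ is nonempty and disjoint from $M_\alpha$.

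\subsection{Mixtures without Normalization}\label{sec:ex2}

Suppose the denominator in \eqref{eq:gmm} is dropped, and let $L\ge2$. With probability~1, $F_N=1$ on the nonempty interval $(\max_{j\le N}\delta^{(j)},1)$. Put weight $3/5$ on a Gaussian centered in this interval and weight $2/5$ on a Gaussian centered at $2$. As the variances tend to zero, $\int_\X F_Np_\theta\,\mathsf{d}x$ tends to $3/5>1-\alpha$, while $\int_\X Jp_\theta\,\mathsf{d}x$ has a limit of at most $6/5$. The unnormalized optimal value is therefore at most $6/5$ for every $N$ and every $L\ge2$, and its lower limit is not $\Jbar_\alpha=3/2$.

\section{Conclusions}\label{sec:concl}

Both approximations of $P_\alpha$ converge because of the chain of inequalities \eqref{eq:chain}. At a given accuracy, the scenarios need only estimate the probabilities of finitely many fixed events. The approximating family need only contain the convex combinations of finitely many measures satisfying \eqref{eq:round}. The number of these measures can grow exponentially with $n$, so the dependence on dimension noted in \cite{ShenIto} remains.

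\begin{thebibliography}{9}

\bibitem{LA}
Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization 19(2), 674--699 (2008)

\bibitem{Ono}
Ono, M., El Chamie, M., Pavone, M., A\c{c}\i kme\c{s}e, B.: Mixed strategy for constrained stochastic optimal control. arXiv:1607.01478 (2016)

\bibitem{PAS}
Pagnoncelli, B.K., Ahmed, S., Shapiro, A.: Sample average approximation method for chance constrained programming: theory and applications. Journal of Optimization Theory and Applications 142(2), 399--416 (2009)

\bibitem{Robinson}
Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM Journal on Control 13(2), 271--273 (1975)

\bibitem{ShenIto}
Shen, X., Ito, S.: Approximate methods for solving chance constrained linear programs in probability measure space. arXiv:2207.09651 (2022)

\bibitem{Flip}
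Shen, X., Jiang, S., Wachi, A., Hashimoto, K., Gros, S.: Flipping-based policy for chance-constrained Markov decision processes. Advances in Neural Information Processing Systems 37 (2024). arXiv:2410.06474

\bibitem{CCPMO}
Shen, X., et al.: Chance constrained probability measure optimization: problem formulation, equivalent reduction, and sample-based approximation. Preprint (2023). Cited from memory; the text was not consulted.

\bibitem{VW}
van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)

\end{thebibliography}
\end{document}
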